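# Worst-Case Lower Bounds for Randomized Variable Metric Decomposition Methods

Claude

*Autonomous unpublished manuscript*

We study methods that find a zero of a sum of monotone operators by solving exactly subproblems that involve one operator at a time. Each subproblem may be regularized by any maximal monotone operator, linear or not, chosen from the earlier answers and random bits. This includes adaptive variable metric versions of the usual splitting and alternating directions methods. For two 1-Lipschitz, $(1/\kappa)$-strongly monotone operators on $\mathbb R^n$, we show that reducing the distance to the solution from $1$ to $\varepsilon\le1/9$ takes $\Omega(\nu\log(1/\varepsilon)/\log^7\nu)$ subproblems in the worst case, where $\nu=\min\{n,\kappa\}$ is sufficiently large. For gradients of convex functions the same holds with $\nu=\min\{n,\sqrt\kappa\}$. When $\varepsilon\le1/\kappa$, classical methods that merely evaluate the operators match these bounds up to the factor $\log^7\nu$. For $p$ monotone operators, with $n$ large, $2\le p\le\exp(n^{1/3})$ and $\kappa\ge p^2n^3$, we obtain the bound $\Omega(pn\log(1/\varepsilon)/\log^7(pn))$.

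Keywords: Variable metric, decomposition, splitting, maximal monotone operator, oracle complexity, randomized algorithms

## 1. Introduction

The subject of this paper is the problem of finding $x\in\mathbb R^n$ such that

$$0=A_1(x)+\dots+A_p(x),\tag{1}$$

when the monotone operators $A_i$ can only be treated one at a time.

For $p=1$, a single exact step of the variable metric proximal point method [17] comes arbitrarily close to a solution if its stepsize is large. Lotito, Parente and Solodov [13] carried variable metrics over to decomposition, where large steps are no longer available. Their scheme contains the splitting of composite mappings [18], the proximal alternating directions method [11] and the method of [5]. They prove convergence and, under a Lipschitzian condition, a linear rate.

This leaves the question of how much a good choice of metrics can gain. One might hope for a great deal. Let $p=2$. If $A_2$ is affine with a symmetric positive definite linear part, then Douglas–Rachford splitting in the metric of that matrix contracts by the factor $1/2$, whatever the conditioning. If $A_2$ were known, one subproblem for $A_1$, regularized by $A_2$ itself, would solve (1). An adaptive rule, such as a quasi-Newton update along random directions, tries to learn this regularization.

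We therefore allow every subproblem of the form

$$0\in A_i(x)+M(x),\tag{2}$$

where the method selects the maximal monotone operator $M$. An affine $M$ gives a resolvent in an arbitrary, possibly nonsymmetric, metric. Other choices give Bregman steps, trust regions, or cutting plane models of the other blocks. The normal cone to a point gives an evaluation of $A_i$.

Our main result, Theorem 2.2, determines the worst-case number of such subproblems for two Lipschitz, strongly monotone operators, up to a polylogarithmic factor. It covers randomized methods in exact real arithmetic and holds for arbitrarily small $\varepsilon$ in a fixed, sufficiently large dimension. Up to that factor, and for $\varepsilon\le1/\kappa$, exact subproblems in freely chosen metrics are worth no more than evaluations. Theorem 3.1 treats many blocks.

The choice of $M$ may depend on the operators only through earlier answers. Some restriction of this kind is unavoidable, since a block that chose $M$ from a full description of its operator could write that description into the digits of one answer. Our bounds do not exclude large gains on problems with additional structure.

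The classical lower bounds of [14] concern local oracles, whereas the solution of (2) depends on $A_i$ globally. The closest work is that of Woodworth and Srebro [21], who treat randomized methods with Euclidean proximal steps, in a dimension much larger than the number of steps. Arjevani and Shamir [2] allow local solves and diagonal preconditioners, under a linear span assumption. For randomized methods that use matrix-vector products, a bound linear in the dimension is proved in [3], and sharp bounds in terms of $\kappa$ and $\varepsilon$ are proved in high dimension in [6, 19]. The bounds of [20, 1] count bits, so they do not apply to exact real answers. To our knowledge, no earlier bound of the order obtained here covers randomized methods with arbitrary metrics.

The proof starts from two blocks built from Gaussian matrices with correlation $\rho$. We show that the expected output of a method that solves few subproblems varies slowly with $\rho$, while the expected solution has a small but rapid oscillation. We then nest such problems at decreasing scales. Varying a correlation is an idea from communication complexity [4, 10, 8], and the class $\mathcal R(C)$ below is modelled on the relaxed partitions of [12]. Nesting hard instances goes back to [14].

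We use the following notation. Vectors carry the Euclidean norm $|\cdot|$, and $\|\cdot\|$ is the operator norm. Spaces of matrices carry the Frobenius inner product. The closed ball with center $x$ and radius $r$ is $\mathcal B(x,r)$. Logarithms are natural. The letters $K$ and $c$ denote positive absolute constants that may change from line to line.

## 2. Complexity of Variable Metric Decomposition

We make the following standing assumptions on (1).

**A1** Each $A_i:\mathbb R^n\to\mathbb R^n$ is 1-Lipschitz and $(1/\kappa)$-strongly monotone.

**A2** The solution $x^*$ satisfies $|x^*|\le1$.

This is the *monotone case*. In the *gradient case* we also assume that each $A_i$ is the gradient of a convex function.

**Algorithm 2.1 (general decomposition method with $k$ calls).**

*Initialization:* Draw a random seed, independently of the problem.

*Calls:* Repeat $k$ times. From the seed and the earlier answers, choose an index $i$ and a maximal monotone $M:\mathbb R^n\rightrightarrows\mathbb R^n$. Receive the solution $x$ of (2), called the answer, together with $A_i(x)$.

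*Output:* From the seed and the data received, choose $\hat x\in\mathbb R^n$.

Under A1, problem (2) has exactly one solution. All selection rules are assumed Borel, with $M$ identified with its resolvent. There is no restriction on computation or memory. The method is *$\varepsilon$-accurate* on a class if $|\hat x-x^*|\le\varepsilon$ with probability at least $2/3$ for every problem in the class.

**Theorem 2.2.** *There are absolute constants $c>0$ and $\nu_0$ with the following property. Let $p=2$ and $0<\varepsilon\le1/9$. Put $\nu=\min\{n,\kappa\}$ in the monotone case and $\nu=\min\{n,\sqrt\kappa\}$ in the gradient case, and suppose that $\nu\ge\nu_0$. If Algorithm 2.1 is $\varepsilon$-accurate on the corresponding class, then*

$$k\ge c\,\frac{\nu\log(1/\varepsilon)}{\log^7\nu}.\tag{3}$$

*If it is only required to be $\varepsilon$-accurate on the affine problems of the class, then $k\ge c\nu/\log^7\nu$.*

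In the other direction, $O(\nu\log(\kappa/\varepsilon))$ evaluations suffice. The bounds with $\kappa$ and $\sqrt\kappa$ are in [16] and [15]. The bound with $n$ comes from the center of gravity method [14], started from $\mathcal B(0,2)$. Indeed, by A1 the cut generated by $\sum_iA_i(x)$ retains $\mathcal B(x^*,|x-x^*|/\kappa)$. Hence one of the first $O(n\log(\kappa/\varepsilon))$ points is within $\varepsilon/\kappa$ of $x^*$, and the point of least residual is within $\varepsilon$.

The rest of this section proves Theorem 2.2.

### 2.1. Mixtures of products

Let $f$ be bounded and measurable on $\mathbb R^N\times\mathbb R^N$. For $|\rho|<1$, put $\Phi_f(\rho)=\mathbb E_\rho f(X,Y)$, where $X,Y$ are jointly Gaussian, each standard, with $\mathbb E XY^\top=\rho I$. Let $\xi,\zeta$ be independent standard Gaussian vectors. Mehler's expansion in the orthonormal Hermite polynomials $H_\alpha$ reads

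$$\Phi_f(\rho)=\sum_\alpha\rho^{|\alpha|}\,\mathbb E[f(\xi,\zeta)H_\alpha(\xi)H_\alpha(\zeta)].$$

Consequently,

$$\Phi_f'(0)=\mathbb E[f\,\langle\xi,\zeta\rangle],\qquad \Phi_f''(0)=\mathbb E[f\,\langle\xi\xi^\top-I,\zeta\zeta^\top-I\rangle].$$

There are at most $N^j$ multi-indices of order $j$, so

$$|\Phi_f^{(j)}(0)|\le j!\,N^{j/2}\big(\mathbb E f(\xi,\zeta)^2\big)^{1/2}.\tag{4}$$

For $0<\vartheta<1$, put

$$f_{x,y}(\xi,\zeta)=f\big(\sqrt{1-\vartheta}\,x+\sqrt\vartheta\,\xi,\ \sqrt{1-\vartheta}\,y+\sqrt\vartheta\,\zeta\big).$$

Then $\Phi_f((1-\vartheta)\rho+\vartheta\rho')=\mathbb E_\rho\Phi_{f_{X,Y}}(\rho')$, and hence

$$\Phi_f^{(i)}((1-\vartheta)\rho)=\vartheta^{-i}\,\mathbb E_\rho\Phi^{(i)}_{f_{X,Y}}(0).\tag{5}$$

For $C\ge1$, let $\mathcal R(C)$ be the set of functions

$$f(x,y)=\int s_\omega F_\omega(x)G_\omega(y)\,dw(\omega),$$

where $|s_\omega|\le1$, the factors $F_\omega,G_\omega$ are jointly measurable with values in $[0,1]$, and the positive measure $w$ satisfies

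$$\int dw\le e^C,\qquad \int F_\omega(x)G_\omega(y)\,dw\le1\quad\text{for all }x,y.\tag{6}$$

Note that $f_{x,y}\in\mathcal R(C)$ whenever $f\in\mathcal R(C)$. The first lemma is a version, for this class, of the level-one bound of [8].

**Lemma 2.3.** *Under (6),*

$$\int\big|\langle\mathbb E[\xi F_\omega(\xi)],\mathbb E[\zeta G_\omega(\zeta)]\rangle\big|\,dw\le8\sqrt C.$$

*Proof.* Let $F$ have values in $[0,1]$ and Gaussian mean $\alpha>0$. The law with density $F/\alpha$ relative to the standard Gaussian has relative entropy at most $\log(1/\alpha)$. Let $\Sigma$ be its second moment matrix. Since Gaussians maximize entropy for given first and second moments,

$$\operatorname{tr}\Sigma-N-\log\det\Sigma\le2\log\frac1\alpha,\qquad |\mathbb E[\xi F(\xi)]|\le\alpha\sqrt{2\log\frac1\alpha}.\tag{7}$$

Define $\alpha',\Sigma'$ in the same way from $G$. The inequality $\operatorname{tr}(\Sigma\Sigma')\ge N+\log\det(\Sigma\Sigma')$ and (7) give

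$$\langle\Sigma-I,\Sigma'-I\rangle\ge-2\log\frac1{\alpha\alpha'}.$$

Suppose that $f\in\mathcal R(C)$ has all $s_\omega\in\{0,1\}$. Apply $t\log(1/t)\le(C-1)t+e^{-C}$ to $t=\alpha_\omega\alpha'_\omega$ and integrate. By (6), this gives $\Phi_f''(0)\ge-2C$. The same holds for every $f_{x,y}$, so (5) with $\vartheta=1/2$ yields $\Phi_f''\ge-8C$ on $(-1/2,1/2)$.

Since $0\le\Phi_f\le1$, Taylor's formula with $\rho\to\pm1/(2\sqrt C)$ gives $|\Phi_f'(0)|\le4\sqrt C$. Finally, take for $s$ the indicator of the set where the inner product in the lemma is positive, and then of the set where it is negative. □

To reach higher derivatives, we show that the derivative of $\Phi_f$ is again generated by a mixture of products.

**Lemma 2.4.** *Let $j,D$ be positive integers with $D\ge\log N$. If $f\in\mathcal R(jD)$, then*

$$|\Phi_f^{(j)}(0)|\le(330\,j^2\sqrt D)^j.$$

*Proof.* We claim that for $f\in\mathcal R(C)$ with $C\ge D$, and $0<\vartheta<1$, there is $\tilde f\in\mathcal R(C+2D)$ such that

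$$\Phi_f'((1-\vartheta)\rho)=\frac Z\vartheta\,\Phi_{\tilde f}(\rho),\qquad Z=\frac{20C}{\sqrt D}.\tag{8}$$

Suppress $\omega$ and write $F_x(\xi)=F(\sqrt{1-\vartheta}\,x+\sqrt\vartheta\,\xi)$. Define

$$\alpha(x)=\mathbb EF_x+e^{-C},\qquad u(x)=\frac{\mathbb E[\xi F_x(\xi)]}{\sqrt{2C}\,\alpha(x)}.$$

Define $\alpha'(y)$ and $v(y)$ in the same way from $G$. The function $t\sqrt{2\log(1/t)}$ increases on $(0,e^{-C}]$, so (7) gives $|u|,|v|\le1$. Also $\int\alpha\alpha'\,dw\le4$ by (6). By (5), identity (8) holds for

$$\tilde f(x,y)=\frac{2C}Z\int s\,\alpha\alpha'\langle u,v\rangle\,dw.$$

We represent $\langle u,v\rangle$ by a random sign sketch. Let $\lambda$ be the product of the law of $D$ independent standard Gaussian vectors $g_i$ and the counting measure on signs $\sigma\in\{\pm1\}^D$. Put

$$z=\frac{\sqrt{\pi/2}}D\sum_i\sigma_ig_i,\qquad q_u=\prod_i\frac{1+\sigma_i|u|\operatorname{sign}\langle g_i,u\rangle}2.$$

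Under the probability measure $q_u\lambda$, the variable $\langle z,v\rangle$ has mean $\langle u,v\rangle$ and variance at most $\pi/(2D)$. Thus $\tilde f$ is a mixture with signs $\pm s$, factors

$$\tilde F(x)=\tfrac12\alpha q_u,\qquad \tilde G(y)=\tfrac12\alpha'\max\{\pm\langle z/|z|,v\rangle,0\},$$

and measure $(8C|z|/Z)\,w\otimes\lambda$ for each of the two signs. Both factors lie in $[0,1]$. The total mass is at most

$$e^C\,\frac{16C}Z\,2^D\sqrt{\pi N/2}\le e^{C+D}\sqrt N\le e^{C+2D}.$$

For fixed $x,y$, Lemma 2.3 applied to $F_x,G_y$ bounds the integral of $\tilde F\tilde G$ by

$$\frac{2C}Z\int\alpha\alpha'\Big(|\langle u,v\rangle|+\sqrt{\tfrac\pi{2D}}\Big)dw\le\frac{8\sqrt C+8C\sqrt{\pi/(2D)}}Z\le1.$$

This proves the claim.

Apply it $j$ times with $\vartheta=1/(j+1)$. The parameter $C$ stays at most $3jD$. Each application lowers the order of the derivative by one, at the cost of a factor at most

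$$60j\sqrt D\,(j+1)(1-\vartheta)^{-(j-1)}\le330j^2\sqrt D.$$

The last function obtained is bounded by 1. □

### 2.2. An oscillating family of affine problems

From now on $m$ is a sufficiently large integer, $\eta=1/m$ and $j=\lceil\log m\rceil$. Identify $\mathbb R^N$, $N=m^2$, with the Hermitian $m\times m$ matrices. For a standard Gaussian element $W$ of this space we use two facts from [9, Sections 2 and 3]:

$$\varphi(s):=\frac1m\mathbb E\operatorname{tr}\cos(\sqrt s\,W)=e^{-s/2}\,{}_1F_1(1-m;2;s),\tag{9}$$

$$\mathbb P(\|W\|\ge2\sqrt m+t)\le2me^{-t^2/2}\qquad(t\ge0).\tag{10}$$

Put $\bar X=X/(6\sqrt m)$ and $\bar Y=Y/(6\sqrt m)$. Let $e$ be the first unit vector. For $a\in\mathbb R$, define

$$v_a(X,Y)=\eta^2\big\langle e,((\bar X+\bar Y-a)^2+\eta^2)^{-1}e\big\rangle\in[0,1].$$

**Lemma 2.5.** *There is $a\in[-2,2]$ with $|\Phi_{v_a}^{(j)}(0)|\ge(m/1100)^j$.*

*Proof.* By (9) and Kummer's equation, $y(s)=s\varphi(s)$ satisfies

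$$y''+qy=0,\qquad q(s)=\frac ms-\frac14,\qquad y(0)=0,\quad y'(0)=1.$$

On $(0,2m]$ the function $q$ is decreasing and at least $1/4$. Since $|\varphi|\le1$, we have $|y''|\le m$ there, so $y(1/m)\ge1/(2m)$. The function $y^2+y'^2/q$ is nondecreasing. Hence $|\varphi|\ge1/(4m^2)$ at every critical point of $y$ in $[m,2m]$.

By Sturm comparison, $[m,m+7j]$ contains $j$ distinct zeros of $y$, and therefore a critical point. The error formula for interpolating $\varphi$ at these zeros gives $s\in[m,2m]$ with

$$|\varphi^{(j)}(s)|\ge\frac{j!}{4m^2(7j)^j}\ge\frac{20^{-j}}{4m^2}.$$

Let $\lambda$ be a uniformly chosen eigenvalue of $W/\sqrt{18m}$, and let $\psi(t)=\eta^2/(t^2+\eta^2)$. By unitary invariance, $\Phi_{v_a}(\rho)=\mathbb E\psi(\sqrt{1+\rho}\,\lambda-a)$. With $\omega=\sqrt{18ms}\le6m$, the Fourier transform of the Poisson kernel gives

$$\int_{\mathbb R}\cos(\omega a)\Phi_{v_a}(\rho)\,da=\pi\eta e^{-\eta\omega}\varphi((1+\rho)s).\tag{11}$$

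We bound the $j$-th derivative of $\rho\mapsto\psi(\sqrt{1+\rho}\,\lambda-a)$ at $0$ by Cauchy's estimate.

- If $|a|\ge2\max\{1,|\lambda|\}$, the disc $|\rho|\le1/2$ gives the bound $Kj!2^j/a^2$.
- In all cases, on the disc $|\rho|\le\eta/(2+2|\lambda|)$ the argument of $\psi$ is within $\eta/2$ of the real axis. This gives the bound $4j!(2m(1+|\lambda|))^j$.

These estimates justify differentiating (11) under the integral. By (10), $\mathbb P(|\lambda|>t)\le2me^{-2mt^2}$ for $t\ge1$. So they also give

$$\int_{|a|\ge2}|\Phi_{v_a}^{(j)}(0)|\,da\le Kj!2^j.$$

Therefore

$$\int_{-2}^2|\Phi^{(j)}_{v_a}(0)|\,da\ge\frac{\pi e^{-6}}{4m^3}\Big(\frac m{20}\Big)^j-Kj!2^j\ge\frac4{m^4}\Big(\frac m{20}\Big)^j.$$

The lemma follows because $m^4\le e^{4j}$ and $20e^4<1100$. □

Fix this $a$ and write $v=v_a$. Call $X$ *good* if $\|X\|\le3\sqrt m$. For good $X,Y$ we realize $v(X,Y)$ as the first real coordinate of $z=(P_X+Q_Y)^{-1}b\in\mathbb R^d$. Fix $0<\delta\le j^{-2j}$ and put $\Delta=\log(1/\delta)$. Note that $\delta$ is smaller than any fixed negative power of $m$.

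*Monotone case.* Let $d=2m$, identify $\mathbb R^d$ with $\mathbb C^m$, and put

$$P_X=\eta/2+\mathrm i(\bar X-a),\qquad Q_Y=\eta/2+\mathrm i\bar Y,\qquad b=\eta e.$$

Then $|z|\le1$ and $z_1=v(X,Y)$. Let $\mathcal E$ be the space of all real $d\times d$ matrices, and set

$$\mathcal K=\{P\in\mathcal E:\|P\|\le16,\ \|P+P^\top-\eta I\|\le\delta^8\},\qquad\mu_0=\eta/4.$$

*Gradient case.* Let $d=4m$ and identify $\mathbb R^d$ with the pairs $(u,w)\in\mathbb C^m\times\mathbb C^m$. Let $b=(\eta^2e,0)$, and let $P_X$ and $Q_Y$ be the Hessians of

$$|(\bar X-a)u-w|^2+\tfrac14\eta^2|u|^2\qquad\text{and}\qquad|\bar Yu+w|^2+\tfrac14\eta^2|u|^2.$$

Their eigenvalues lie in $[\eta^2/27,15]$. The solution is

$$u=\eta^2((\bar X+\bar Y-a)^2+\eta^2)^{-1}e,\qquad w=\tfrac12(\bar X-a-\bar Y)u.$$

Thus $|z|\le1.9$ and $z_1=v(X,Y)$. Let $\mathcal E$ be the space of real symmetric $d\times d$ matrices, and set

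$$\mathcal K=\{P\in\mathcal E:\mu_0I\preceq P\preceq16I\},\qquad\mu_0=\eta^2/30.$$

In both cases $\mathcal K$ is convex and compact, and its elements are $\mu_0$-strongly monotone. It contains every element of $\mathcal E$ within $\delta^8/2$ of $P_X$ or $Q_Y$.

### 2.3. The information in exact answers

Regard $\mathbb R^d$ as the span of the first $d$ coordinates of $\mathbb R^n$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to 1 on $[0,4]$ and to 0 on $[5,\infty)$. Put $\bar h(x)=\chi(|x|)x$, and let $h(x)$ consist of the first $d$ coordinates of $\bar h(x)$. The first two derivatives of $\bar h$ are bounded in operator norm independently of $n$. Everything in this subsection also holds for $\chi\equiv1$.

A *probe* of an unknown $P\in\mathcal K$ is specified by a maximal monotone $M$ and a continuous $\Gamma:\mathbb R^n\to\mathbb R^n$. We require that

$$x\mapsto\Gamma(x)+h'(x)^\top\big(P_1h(x)+(P_2-P_3)h(\bar x)\big)\tag{12}$$

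be $\delta$-strongly monotone for all $P_1,P_2,P_3\in\mathcal K$ and $\bar x\in\mathbb R^n$. The probe returns the solution $x$ of

$$0\in\Gamma(x)+h'(x)^\top Ph(x)+M(x),\tag{13}$$

together with $Ph(x)$. It is *informative* if $h(x)\ne0$.

A *procedure* makes a bounded number of adaptive, randomized probes of two unknown matrices $P,Q\in\mathcal K$. For a unit vector $g\in\mathbb R^d$, it can obtain $Pg$ with one probe: take for $M$ the normal cone to $\{g\}$, and for $\Gamma$ a large multiple of the identity.

The answer in (13) depends on all of $P$, so we cannot simply condition on a linear measurement. The next lemma controls the resulting distortion.

**Lemma 2.6.** *Consider a procedure with at most $T\ge1$ informative probes and an output in $[-1,1]$. For good $X,Y$, run it on*

$$P=P_X+\delta^9\Xi,\qquad Q=Q_Y+\delta^9\Xi',$$

*where $\Xi,\Xi'$ are independent standard Gaussian elements of $\mathcal E$, conditioned to have Frobenius norm at most $2d$. Let $f(X,Y)$ be the expected output, and let $f=0$ if $X$ or $Y$ is not good. Then $f\in\mathcal R(KdT\Delta)$.*

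*Proof.* Fix the seed and a history, and consider the next probe, say of $P$. Let $V$ be the span of the vectors $h(x)$ from the earlier probes of $P$. The matrices consistent with the history form a set $\mathcal K\cap\mathcal S$, where $\mathcal S$ is an affine space with direction $\mathcal E_V=\{E\in\mathcal E:EV=0\}$. Let $P_0$ be the element of least Frobenius norm in $\mathcal K\cap\mathcal S$.

For $P\in\mathcal K\cap\mathcal S$, let $x$ solve (13), let $y$ be the component of $h(x)$ orthogonal to $V$, and put

$$t=(P-P_0)h(x)=(P-P_0)y.$$

Then $t\in\mathcal W$, where $\mathcal W=\mathbb R^d$ in the monotone case and $\mathcal W=V^\perp$ in the gradient case. Let $q=\dim\mathcal W$.

The point $x$ is the unique solution of

$$0\in\Gamma(x)+h'(x)^\top(P_0h(x)+t)+M(x).\tag{14}$$

Thus $t$ determines what the probe returns. The matrices that produce a given $t$ are exactly those $P\in\mathcal K\cap\mathcal S$ that satisfy the affine equation $(P-P_0)h(x)=t$.

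Let $\hat x,\hat t$ correspond to a second matrix $\hat P$. Strong monotonicity in (13) and in (14) gives

$$|x-\hat x|\le\frac K\delta\min\{|(P-\hat P)y|,\ |t-\hat t|\}.$$

Moreover, $t-\hat t=(P-\hat P)y+(\hat P-P_0)(h(x)-h(\hat x))$. With $\Lambda=K/\delta$ for a suitable $K$, we obtain

$$\Lambda^{-1}|(P-\hat P)y|\le|t-\hat t|\le\Lambda|(P-\hat P)y|.\tag{15}$$

Let $y_0$ correspond to $P_0$. Comparing $P$ with $P_0$, in both orders, gives

$$|y_0|/\Lambda\le|y|\le\Lambda|y_0|,\qquad|t|\le32\Lambda|y_0|.$$

If $y_0=0$, the result of the probe is determined by the history. Otherwise the probe is informative, and we record it by $\omega=t/|y_0|$. This vector lies in the ball of radius $32\Lambda$ in $\mathcal W$, and $P\mapsto\omega$ is Lipschitz.

The map $E\mapsto Ey$ sends $\mathcal E_V$ onto $\mathcal W$ with singular values at least $|y|/\sqrt2$. Indeed, its adjoint sends $w$ to $wy^\top$, or to the symmetric part of that matrix. By (15), the $q$-dimensional Jacobian $J$ of $P\mapsto\omega$ is therefore at least $(2\Lambda^2)^{-q}$ almost everywhere. The coarea formula [7, Section 3.4] gives, for measurable $g\ge0$,

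$$\int_{\mathcal K\cap\mathcal S}g=\int_{\mathcal W}d\omega\int_{\{P:\,\omega(P)=\omega\}}\frac gJ.$$

Apply this formula to the successive probes, each time in the matrix being probed. Let $w_0$ be the measure on seeds and feasible histories $\tau$ obtained from the law of the seed and the successive measures $d\omega$. It does not depend on $X,Y$, and its mass is at most $(64\Lambda)^{dT}$.

The law of $\tau$ has density $F_\tau(X)G_\tau(Y)$ with respect to $w_0$. Here $F_\tau(X)$ is the integral, over the final set $\mathcal K\cap\mathcal S$, of the density of $P$ divided by the product of the Jacobians of the probes of $P$. The factor $G_\tau(Y)$ is defined likewise.

The final space $\mathcal S$ has codimension at most $dT$. The event on which $\Xi$ was conditioned has probability at least $3/4$. Hence the density of $P$ has integral at most $2\delta^{-9dT}$ over $\mathcal S$, and

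$$F_\tau,G_\tau\le2(2\Lambda^2\delta^{-9})^{dT}.$$

Extend both factors by zero to matrices that are not good. Divide them by this bound and multiply $w_0$ by its square. With the output as $s_\tau$, this is a representation satisfying (6) with $C=KdT\Delta$. □

**Proposition 2.7.** *There is an absolute $c_0\in(0,1)$ with the following property. Let $m$ be sufficiently large and suppose that*

$$T_*=\lfloor c_0m/(j^3\Delta^2)\rfloor\ge1.$$

*Consider a procedure that makes at most $T_*$ informative probes and outputs a list of at most $1/\delta$ points of $\mathbb R^d$. Then there are $P,Q\in\mathcal K$ such that $z=(P+Q)^{-1}b$ satisfies $|z|\le2$, and the list meets $\mathcal B(z,\delta^8)$ with probability less than $1/20$.*

*Proof.* Suppose not, and let $P,Q\in\mathcal K$ with $|z|\le2$. Repeat the procedure $\lceil20\Delta\rceil$ times, merge the lists, and discard points of norm greater than 3. At most $\delta^{-2}$ points remain. With probability at least $1-\delta$, one of them is within $\delta^8$ of $z$.

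To select a point, draw $g$ uniformly from the unit sphere and obtain $Pg$ and $Qg$. By the definition of $\mathcal K$, these determine a vector $w$ within $2\delta^8$ of $(P+Q)^\top g$. Select a point $x$ of the list minimizing $|\langle w,x\rangle-\langle g,b\rangle|$. If the list meets $\mathcal B(z,\delta^8)$, then

$$|\langle g,(P+Q)(x-z)\rangle|\le44\delta^8.$$

For fixed $r$, the probability that $|\langle g,r\rangle|<\delta^4|r|$ is at most $\delta^4\sqrt d$. A union bound over the list shows that, with probability at least $1-2\delta$,

$$|x-z|\le22\delta^4/\mu_0\le\delta.$$

Output $x_1$ clipped to $[-1,1]$, or 0 if the list is empty. The new procedure makes at most $K\Delta T_*$ informative probes.

Let $f$ be the function that Lemma 2.6 associates with it. Then $f\in\mathcal R(jD)$ with $D=\lceil Kc_0m^2/j^4\rceil$. If $c_0$ is small and $m$ is large, Lemma 2.4 gives

$$|\Phi_f^{(j)}(0)|\le(m/2200)^j.$$

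The perturbation in Lemma 2.6 moves $z$ by at most $\delta$. Hence $|f-v|\le K\delta$ for good $X,Y$. By (4) and (10),

$$|\Phi_f^{(j)}(0)-\Phi_v^{(j)}(0)|\le j!\,m^j\big(K\delta+2\sqrt m\,e^{-m/4}\big)\le(m/2200)^j,$$

because $\delta\le j^{-2j}$. The last two displays contradict Lemma 2.5. □

### 2.4. Nested problems

An affine problem can be learned completely in $O(n)$ calls. To obtain the factor $\log(1/\varepsilon)$, we hide a new affine problem near the solution of each previous one. We give the construction for general $p$.

Fix $L\ge16$ and $2\delta\le\mu\le1$. A tuple $(P_1,\dots,P_p)$ in $\mathcal E$ is *admissible* if every $P_i$ is $\mu$-strongly monotone with $\|P_i\|\le L$, and $z=(\sum_iP_i)^{-1}b$ satisfies $|z|\le2$. Write $\tilde P=P\oplus I$ on $\mathbb R^n$. Put $b_1=b$ and $b_i=0$ for $i>1$.

Let $\beta=K_1L$, where $K_1$ is a large absolute constant, and let $R=5+10\beta/\mu$. Define two continuous functions on $[0,\infty)$:

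- $\psi_1(s)$ is $0$ on $[0,3]$, affine on $[3,4]$, and $\beta s$ for $s\ge4$;
- $\psi_2(s)$ is $\beta s$ on $[0,5]$, and $\max\{5\beta-\mu(s-5)/2,0\}$ for $s\ge5$.

With $\bar g(x)=x-\bar h(x)$, put

$$\mathcal O_i(x)=\bar h'(x)^\top(\tilde P_i\bar h(x)-b_i)+\psi_1(|x|)\frac x{|x|},$$

$$\mathcal I_i(x)=\bar g'(x)^\top\tilde P_i\bar g(x)+\psi_2(|x|)\frac x{|x|}.$$

The map $\mathcal O_i$ equals $\tilde P_ix-b_i$ for $|x|\le3$ and $\beta x$ for $|x|\ge5$. The map $\mathcal I_i$ equals $\beta x$ for $|x|\le4$ and $\tilde P_ix$ for $|x|\ge R$. Both are $KL$-Lipschitz, and both are gradients if $P_i$ is symmetric.

The symmetric parts of their Jacobians are at least $(\mu/2)I$ almost everywhere. On $4<|x|<5$, the terms with second derivatives of $\bar h$ have norm at most $KL$ and are dominated by $\beta I$, while the remaining term is monotone. Elsewhere it suffices to note that the Jacobian of $\psi(|x|)x/|x|$ has eigenvalues $\psi'(|x|)$ and $\psi(|x|)/|x|$. The same bound holds for $\mathcal O_i+h'^\top t$ when $|t|\le160$, which is what (12) requires.

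Now let a sequence of admissible tuples be given. Start with $x_0=0$, $r_1=1/5$ and $A_i(x)=\beta x$. Before stage $\ell$, the operators have the form

$$A_i(x)=u_i+\beta(x-x_{\ell-1})\quad\text{on }\Omega_\ell=\mathcal B(x_{\ell-1},5r_\ell),\qquad\sum_iu_i=0.$$

Using the $\ell$-th tuple, replace $A_i$ on $\Omega_\ell$ by $u_i+r_\ell\mathcal O_i((x-x_{\ell-1})/r_\ell)$. Call the resulting problem $\mathcal P_\ell$. Its solution is $x_\ell=x_{\ell-1}+r_\ell z$, and its operators are affine on

$$U_\ell=\mathcal B(x_\ell,\delta^8r_\ell).$$

To prepare the next stage, put $s=\delta^8r_\ell/R$ and replace $A_i$ on $U_\ell$ by $A_i(x_\ell)+s\,\mathcal I_i((x-x_\ell)/s)$. The required form then holds with

$$r_{\ell+1}=\theta r_\ell,\qquad\theta=\frac{4\delta^8}{5R}.$$

All replacements match on the boundary spheres. Hence the operators of $\mathcal P_\ell$ are $KL$-Lipschitz and $(\mu/2)$-strongly monotone, and they are gradients in the gradient case. Multiplying all operators by a constant amounts to rescaling the choices of $M$. We may thus regard $\mathcal P_\ell$ as satisfying A1 and A2 whenever $\kappa\ge KL/\mu$. Also $\Omega_{\ell+1}\subset U_\ell\subset\Omega_\ell$.

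Append to Algorithm 2.1 one call whose answer is its output. Call the method *$T$-fast* if there are $\ell$ and a choice of the first $\ell-1$ tuples with the following property. For every admissible $\ell$-th tuple, with probability greater than $1/10$, one of the first $T$ answers on $\mathcal P_\ell$ that belong to $\Omega_\ell$ lies in $U_\ell$.

**Lemma 2.8.** *Let $\varepsilon\le\theta$. If a method with $k$ calls is $\varepsilon$-accurate on all problems $\mathcal P_\ell$ and is not $T$-fast, then*

$$k\ge\frac{T\log(1/\varepsilon)}{4\log(1/\theta)}.$$

*Proof.* Put $\bar\ell=\lfloor\log(1/\varepsilon)/\log(1/\theta)\rfloor$. Choose the tuples successively so that, for each $\ell\le\bar\ell$, the event in the definition above has probability at most $1/10$. Run the method on $\mathcal P_{\bar\ell}$. Let $\tau_\ell$ be the index of the first answer in $U_\ell$, and put $\tau_0=1$.

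The problems $\mathcal P_\ell$ and $\mathcal P_{\bar\ell}$ agree outside $U_\ell$. By uniqueness in (2), an answer outside $U_\ell$ for either problem is also the answer for the other. So the two runs coincide before time $\tau_\ell$, and this time is the same for both. No answer before $\tau_{\ell-1}$ lies in $\Omega_\ell$. Therefore

$$\mathbb P(\tau_\ell\le k+1,\ \tau_\ell-\tau_{\ell-1}<T)\le1/10.$$

By Markov's inequality, the probability that at least half of these $\bar\ell$ events occur is at most $1/5$.

Since $\delta^8r_{\bar\ell}\ge\theta^{\bar\ell}\ge\varepsilon$, we have $\tau_{\bar\ell}\le k+1$ with probability at least $2/3$. Thus, for some seed, $k\ge\tau_{\bar\ell}-\tau_0\ge T\bar\ell/2$. □

*Proof of Theorem 2.2.* We first record a restart argument. Run an $\varepsilon$-accurate method $O(\log(s+1))$ times, and select an output within $2\varepsilon$ of more than half of the outputs. With probability at least $1-1/(3s)$, such a point exists and is within $3\varepsilon\le\sqrt\varepsilon$ of $x^*$. Replace $A_i(x)$ by $A_i(\hat x+\sqrt\varepsilon\,x)/\sqrt\varepsilon$ and repeat. After $s$ stages we have

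$$\text{an }\varepsilon^{s/2}\text{-accurate method with at most }Kks\log(s+1)\text{ calls.}\tag{16}$$

Take $m=\lfloor c\nu\rfloor$, $\delta=j^{-2j}$, $L=16$ and $\mu=\mu_0$. For small $c$ we have $d\le n$ and $KL/\mu\le\kappa$. Moreover, $T_*\ge cm/(j^3\Delta^2)$ and $\log(1/\theta)\le K\Delta$.

No method is $T_*$-fast. Otherwise, fix the first $\ell-1$ tuples as in the definition, and let the $\ell$-th be an unknown pair $(P,Q)\in\mathcal K^2$. In the coordinates $(x-x_{\ell-1})/r_\ell$, with the operators divided by $r_\ell$, every call on $\mathcal P_\ell$ is a probe. It can be informative only if its answer lies in $\Omega_\ell$. Stop after $T_*$ such answers, or when the method ends, and list their first $d$ coordinates. This contradicts Proposition 2.7.

If $\varepsilon\le\theta$, Lemma 2.8 gives $k\ge cT_*\log(1/\varepsilon)/\Delta$. If $\varepsilon>\theta$, apply the lemma with accuracy $\theta$ to the method (16), where

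$$s=\Big\lceil\frac{2\log(1/\theta)}{\log(1/\varepsilon)}\Big\rceil\le\frac{K\Delta}{\log(1/\varepsilon)}.$$

In both cases,

$$k\ge c\,\frac{T_*\log(1/\varepsilon)}{\Delta\log\Delta}\ge c\,\frac{m\log(1/\varepsilon)}{j^3\Delta^3\log\Delta}.\tag{17}$$

Since $\Delta=2j\log j$, this proves (3).

For the affine statement take $\chi\equiv1$, $A_1(x)=\tilde Px-b$ and $A_2(x)=\tilde Qx$. After rescaling by constants, (16) with $s=O(\Delta)$ finds $z$ within $\delta^8$, with probability at least $2/3$, whenever $|z|\le2$. Proposition 2.7 gives $Kk\Delta\log\Delta>T_*$, which implies the claim. □

## 3. Applications

We now turn to the two families of methods treated in [13, Section 3].

### 3.1. Splitting of composite mappings

Problem (1) is the composition of $A_1\times\dots\times A_p$ with the linear map $x\mapsto(x,\dots,x)$ and its adjoint. One iteration of the method of [18], in any block diagonal metric, consists of $p$ calls. One might try to save work by activating only a few random blocks at each iteration. For ill-conditioned monotone problems, the worst-case saving over a cutting plane method is at most polylogarithmic, even with adaptive metrics.

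**Theorem 3.1.** *Let $n$ be sufficiently large, $2\le p\le\exp(n^{1/3})$, $\kappa\ge p^2n^3$ and $0<\varepsilon\le1/9$. If Algorithm 2.1 is $\varepsilon$-accurate on all problems satisfying A1 and A2, then*

$$k\ge c\,\frac{pn\log(1/\varepsilon)}{\log^7(pn)}.$$

*Proof.* Use the monotone case of Section 2 with

$$m=\lfloor n/2\rfloor,\qquad\delta=j^{-2j}/p,\qquad\mu=\frac\eta{2p},\qquad L=2\cdot10^5d^{3/2}\sqrt p.$$

For large $n$ we have $KL/\mu\le\kappa$, $\log(1/\theta)\le K\Delta$ and $T_*\ge200$. Put $T=\lfloor pT_*/200\rfloor$. We show that no method is $T$-fast, by hiding two unknown blocks among $p-2$ known ones.

Suppose that a method is $T$-fast at stage $\ell$. Let $P,Q\in\mathcal K$ satisfy $|(P+Q)^{-1}b|\le2$. Draw distinct indices $i',i''$ uniformly. Draw also a standard Gaussian element $(\Xi_1,\dots,\Xi_p)$ of the subspace $\sum_i\Xi_i=0$ of $\mathcal E^p$. Denote skew and symmetric parts by superscripts, and set

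$$P_i=\frac\eta pI+10^4\sqrt d\,\big(\Xi_i^{\rm skew}+\delta^8\Xi_i^{\rm sym}\big)+1_{i=i'}\Big(P-\frac\eta2I\Big)+1_{i=i''}\Big(Q-\frac\eta2I\Big).$$

Then $\sum_iP_i=P+Q$. With probability at least $0.99$, the Frobenius norm of $(\Xi_i)$ is at most $10d\sqrt p$. On that event the tuple is admissible, and the norm and monotonicity bounds hold for all $P,Q\in\mathcal K$. Off that event, output an empty list.

Run the method on $\mathcal P_\ell$ with this tuple. Calls to the blocks $i'$ and $i''$ are probes of $P$ and $Q$. All other calls involve only known data. List the first $T$ answers in $\Omega_\ell$, rescaled as before, but stop as soon as $T_*$ of them have come from $i'$ or $i''$.

Replacing $(i',i'')$ by $(1,2)$ in the formula for the tuple amounts to shifting $(\Xi_i)$ within its subspace. By the definition of $\mathcal K$, the shift has norm at most

$$\frac{33\sqrt{2d}}{10^4\sqrt d}<0.01.$$

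Thus the joint law of the tuple and the indices is within total variation distance $0.01$ of a law under which they are independent.

Under the independent law, on admissible tuples, the expected number of the first $T$ answers in $\Omega_\ell$ that come from $i'$ or $i''$ is at most $2T/p\le T_*/100$. So the early stop has probability at most $0.02$ in the actual run. The list therefore meets $\mathcal B(z,\delta^8)$ with probability at least $0.099-0.02>1/20$. It has at most $T\le1/\delta$ points, which contradicts Proposition 2.7.

The derivation of (17) now applies with $T$ in place of $T_*$. Since $\Delta=2j\log j+\log p$, the theorem follows. □

The center of gravity method needs $O(pn\log(\kappa/\varepsilon))$ evaluations, so the bound is sharp up to $\log^7(pn)$ when $\varepsilon\le1/\kappa$. The proof uses large skew perturbations, and we do not claim the factor $p$ in the gradient case.

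### 3.2. Alternating directions and hybrid proximal decomposition

Let $p=2$ and write (1) with two copies $\xi=\zeta$ of the variable and a multiplier $\lambda$. The proximal alternating directions method [11], with positive definite matrices $H_k,R_k,S_k$, solves

$$0=A_1(\xi)-\lambda^k+H_k(\xi-\zeta^k)+R_k(\xi-\xi^k),$$

$$0=A_2(\zeta)+\lambda^k+H_k(\zeta-\xi^{k+1})+S_k(\zeta-\zeta^k),$$

and then updates $\lambda$. These are two calls with affine $M$.

More generally, apply the hybrid scheme [13, Algorithm 2.1], with exact steps, to

$$F=A_2(\zeta)+\lambda,\qquad G=(-\lambda,\ \xi-\zeta),\qquad H=(A_1(\xi),0).$$

Its proximal step is a call to $A_2$. Its forward-backward step has the form

$$0=(A_1(\xi),0)+\Psi(\xi,\lambda),$$

where the known map $\Psi$ contains the metric and the splitting function. It is continuous and strongly monotone. The second equation defines a continuous function $\lambda(\xi)$, and $M(\xi)=\Psi_1(\xi,\lambda(\xi))$ is continuous and monotone, hence maximal monotone. So this step is a call to $A_1$, even if the metric couples $\xi$ with $\lambda$.

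**Corollary 3.2.** *Let $\nu\ge\nu_0$ be as in Theorem 2.2. In either method, let the matrices, stepsizes and splitting functions be chosen by any rule from the earlier answers and a random seed. Suppose that there are $C>0$ and $q\in(0,1)$, depending only on $n$ and $\kappa$, such that the error after $k$ subproblems is at most $Cq^k$ with probability at least $2/3$, for every $k$ and every problem in the class. Then*

$$\log\frac1q\le\frac{K\log^7\nu}\nu.$$

*Proof.* Apply (3) with $\varepsilon=Cq^k$ and let $k\to\infty$. □

No bound on the metrics or on their variation is assumed here. Removing the boundedness and summability conditions of [13] therefore cannot produce a worst-case linear rate that is independent of both the dimension and the conditioning.

Theorem 2.2 also gives bounds without strong monotonicity. Consider pairs of monotone 1-Lipschitz operators whose sum has a zero in the unit ball. Let $\nu=\min\{n,1/(9\varepsilon)\}\ge\nu_0$. On the subclass with $\kappa=\nu$, a residual $|A_1(x)+A_2(x)|\le\varepsilon$ implies $|x-x^*|\le\nu\varepsilon$. Reaching this residual with probability $2/3$ thus takes at least

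$$c\,\frac{\nu\log(1/(\nu\varepsilon))}{\log^7\nu}$$

subproblems in the worst case. For convex functions with 1-Lipschitz gradients and an objective gap $\varepsilon$, the choice $\kappa=\nu^2$ gives the same statement with $\sqrt\varepsilon$ in place of $\varepsilon$.

We do not know whether the polylogarithmic factors in Theorems 2.2 and 3.1 can be removed.
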